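# A SHORT PROOF OF THE OPTIMAL ALTERNATIVE THEOREM IN DIMENSION TWO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P\ne Y$ be a closed convex cone with nonempty interior in a Hausdorff locally convex space $Y$, and let $A$ be a nonempty set disjoint from $-\operatorname{int}P$. Flores-Bazán, Hadjisavvas and Vera proved that, in the plane, $\operatorname{co}(A)$ is disjoint from $-\operatorname{int}P$ exactly when $\operatorname{cone}(A+\operatorname{int}P)$ is convex. They also proved that, when $\operatorname{int}P^*\neq\emptyset$, this equivalence holds for all such $A$ only if $\dim Y\le2$. We give short, self-contained proofs of both results and of their pointedness criterion. The planar theorem follows from one linear relation among three vectors. Its failure in higher dimensions follows from a two-point set and three functionals. Without the hypothesis $\operatorname{int}P^*\ne\emptyset$, the same arguments show that the equivalence holds for all such $A$ if and only if $P^*$ spans a space of dimension at most two.

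**Key Words.** Theorem of the alternative, convex cone, nearly subconvexlike set, linear scalarization.

## 1 Introduction and statement of the problem

Let $Y$ be a real Hausdorff locally convex space, let $P\neq Y$ be a closed convex cone with nonempty interior, and let $A\subseteq Y$ be nonempty. A Gordan-type alternative theorem passes from

$$A\cap(-\operatorname{int}P)=\emptyset \tag{1}$$

to the existence of a nonzero continuous functional that is nonnegative on both $P$ and $A$. By separation, such a functional exists precisely when

$$\operatorname{co}(A)\cap(-\operatorname{int}P)=\emptyset. \tag{2}$$

The step from (1) to (2) is usually justified by the convexity of one of the cones

$$\operatorname{cone}(A+\operatorname{int}P),\qquad \operatorname{cone}(A+P),\qquad \operatorname{cone}(A)+P,\qquad \overline{\operatorname{cone}}(A+P); \tag{3}$$

see for instance [7, 8]. Flores-Bazán, Hadjisavvas and Vera [4] showed that (2) is equivalent to pointedness of the first cone. Their central result, Theorems 4.1 and 4.2 of [4], says when convexity is also necessary: it is necessary in the plane, and, if $\operatorname{int}P^*\ne\emptyset$, it is not necessary in any space of dimension greater than two. Later work treats ordering cones with possibly empty interior [2], strong duality under a single constraint [3], and an optimal Gordan theorem for infinite families of functions [5].

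The purpose of this note is to simplify the proofs in [4]. These are the only proofs of the two theorems that we have been able to examine; we know [2, 3] only through their abstracts. There are two main changes.

* In [4], the planar theorem is obtained from a separating functional, a description of planar cones by their boundary rays, and the gluing of two sectors. It also relies on a theorem of Song [6]. Here a single identity, (5) below, handles all four cones at once.
* In higher dimensions, [4] takes a union of two segments and excludes a point from a closed conic hull by a limiting argument with three cases. Here the set has two points, and the point is excluded by evaluating two functionals on it.

Section 2 contains the notation and one elementary lemma. Section 3 collects the statements that do not depend on the dimension, including the pointedness criterion. The two main theorems are proved in Section 4. In Section 5 we remove the hypothesis on $P^*$ and apply the result to scalarization. No result of [4] is used, and the only outside tools are linear algebra and standard forms of the Hahn–Banach theorem.

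## 2 Notation and preliminaries

A *cone* is a set $C$ with $tC\subseteq C$ for all $t\ge0$. A cone is convex if and only if it is closed under addition, and the convex hull of a cone is a cone. We write

$$\operatorname{cone}(A)=\bigcup_{t\ge0}tA,\qquad \operatorname{cone}_+(A)=\bigcup_{t>0}tA,$$

and $\overline{\operatorname{cone}}(A)$ for the closure of $\operatorname{cone}(A)$. The topological dual of $Y$ is $Y^*$, and $P^*=\{f\in Y^*: f\ge0\text{ on }P\}$.

**Assumption.** Throughout, $Y$ is a real Hausdorff locally convex space, $P\ne Y$ is a closed convex cone, and $A$ denotes a nonempty subset of $Y$. Except in Theorem 3.1, we also assume that $Q:=\operatorname{int}P$ is nonempty.

The set $Q$ is open and convex, $tQ=Q$ for $t>0$, and $P+Q=Q+Q=Q$. Every nonzero $f\in P^*$ is strictly positive on $Q$. Put

$$D(A):=\operatorname{cone}_+(A+Q)=\operatorname{cone}_+(A)+Q .$$

Identities such as (b) below are well known (cf. [1]); we include the proof.

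**Lemma 2.1** *Let $D=D(A)$.*

*(a) $A\subseteq\overline D$, and each cone $C$ in (3) satisfies $D\subseteq C\subseteq\overline D$.*

*(b) $\overline D+Q=D$.*

*(c) If $A\cap(-Q)=\emptyset$, then $\overline D\cap(-Q)=\emptyset$.*

**Proof.** (a): The inclusion $D\subseteq C$ is clear. Fix $u\in Q$. For $t\geq0$, $a\in A$ and $p\in P$, the points $(t+\varepsilon)a+(p+\varepsilon u)$ lie in $D$ and tend to $ta+p$ as $\varepsilon\downarrow0$. So $\overline D$ contains the closure of $\operatorname{cone}(A)+P$, which contains $A$ and all four cones.

(b): We have $D=D+Q\subseteq\overline D+Q$. Conversely, for $x\in\overline D$ and $q\in Q$, the neighborhood $x+q-Q$ of $x$ meets $D$. Hence $x+q\in D+Q=D$.

(c): If $\overline D$ meets $-Q$, then $0\in D$ by (b). Thus $0\in A+Q$, that is, $A$ meets $-Q$. $\square$

## 3 The alternative in arbitrary dimension

We begin with the pointedness criterion, in its quasi-interior form. A cone is *pointed* if a finite sum of its elements vanishes only when every term does. The *quasi-interior* $\operatorname{qint}P$ consists of the points of $P$ at which no nonzero $f\in Y^*$ attains its minimum over $P$. Since $P$ is a cone,

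$$\operatorname{qint}P=\{x\in P: f(x)>0\ \text{ for all } f\in P^*\setminus\{0\}\}.$$

This set is convex and stable under multiplication by positive scalars. It does not contain $0$, because $P\ne Y$ gives $P^*\ne\{0\}$. It equals $\operatorname{int}P$ when the latter is nonempty.

**Theorem 3.1** ([4, Theorem 3.2]) *Suppose that $\operatorname{qint}P\neq\emptyset$. Then $\operatorname{cone}(A+\operatorname{qint}P)$ is pointed if and only if $\operatorname{co}(A)\cap(-\operatorname{qint}P)=\emptyset$.*

**Proof.** If the cone is not pointed, there is a relation $\sum_i t_i(a_i+q_i)=0$ with $a_i\in A$, $q_i\in\operatorname{qint}P$ and $t_i>0$, and we may take $\sum_i t_i=1$. Then $\sum_i t_ia_i=-\sum_i t_iq_i$ lies in $\operatorname{co}(A)\cap(-\operatorname{qint}P)$.

Conversely, let $\sum_i t_ia_i=-q$ with $a_i\in A$, $t_i>0$, $\sum_i t_i=1$ and $q\in\operatorname{qint}P$. The vectors $t_i(a_i+\frac12q)$ and $t_i(a_i+\frac32q)$ belong to the cone, and together they sum to zero. The two with index $1$ differ by $t_1q\neq0$, so they are not all zero. $\square$

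The first paragraph is the argument of [4]; the second merges two steps of that paper into one. Part (a) of the next proposition is the known sufficient condition [7, 8].

**Proposition 3.2** *Let $C$ be any of the cones in (3).*

*(a) If (1) holds and $C$ is convex, then (2) holds.*

*(b) If (2) holds, then every $u\in Q$ satisfies*

$$C+\mathbb R_+u\subseteq C\qquad\text{and}\qquad -u\notin\operatorname{co}(C). \tag{4}$$

**Proof.** (a): By Lemma 2.1, the convex set $\overline C=\overline{D(A)}$ contains $A$ and misses $-Q$.

(b): Lemma 2.1(a),(b) gives $C+Q\subseteq D(A)\subseteq C$, which yields the inclusion in (4). The set $D(\operatorname{co}A)$ is convex. Its closure contains $C$ by Lemma 2.1(a), and misses $-Q$ by Lemma 2.1(c) applied to $\operatorname{co}(A)$. Hence $-u\notin\operatorname{co}(C)$. $\square$

## 4 Characterizing dimension two

In the plane, (4) alone forces convexity. The proof is the elimination step familiar from Carathéodory's theorem for cones. The use of an interior direction $u$ also appears in [4].

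**Lemma 4.1** *Let $C$ be a cone in a real vector space of dimension at most two. If some vector $u$ satisfies (4), then $C$ is convex.*

**Proof.** Let $x,y\in C$, and take a nontrivial linear relation

$$\lambda x+\mu y=\nu u .$$

We can choose its sign so that $\nu\ge0$ and $\max\{\lambda,\mu\}>0$. This is clear if $\nu=0$. Otherwise make $\nu$ positive, and note that $\lambda,\mu\le0$ would put $-u$ in $\operatorname{co}(C)$.

After rescaling, and exchanging $x$ and $y$ if necessary, we have $\lambda=1\ge\mu$. Therefore

$$x+y=(1-\mu)y+\nu u\in C+\mathbb R_+u\subseteq C.\qquad\square \tag{5}$$

**Theorem 4.2** ([4, Theorem 4.1]) *Let $\dim Y\le2$ and $A\cap(-\operatorname{int}P)=\emptyset$. For each of the four cones $C$ in (3),*

$$\operatorname{co}(A)\cap(-\operatorname{int}P)=\emptyset\iff C\text{ is convex}.$$

*In particular, if one of the four cones is convex, then all of them are.*

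**Proof.** The implication "$\Leftarrow$" is Proposition 3.2(a). The implication "$\Rightarrow$" follows from Proposition 3.2(b) and Lemma 4.1. $\square$

We turn to higher dimensions. The counterexample in [4] is a broken line whose two endpoints lie in the kernel of a positive functional. We keep only two such points, and choose them with the help of two further positive functionals.

**Proposition 4.3** *If $P^*$ contains three linearly independent functionals, then there is a two-point set $A$ that satisfies (2) and for which none of the cones in (3) is convex.*

**Proof.** Let $f,g,h\in P^*$ be linearly independent. The map $T=(f,g,h):Y\to\mathbb R^3$ is onto, so we can choose $a,b\in Y$ with

$$Ta=(0,0,-1),\qquad Tb=(0,-1,0).$$

Put $A=\{a,b\}$. Since $f$ vanishes on $\operatorname{co}(A)$ and is negative on $-Q$, condition (2) holds.

We have $g\ge0$ on $\mathbb R_+a+P$ and $h\ge0$ on $\mathbb R_+b+P$. Thus every cone $C$ in (3) lies in the closed set

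$$M=\{g\ge0\}\cup\{h\ge0\}.$$

By Lemma 2.1(a), $a,b\in\overline C\subseteq M$. But $g$ and $h$ both equal $-\frac12$ at $\frac12(a+b)$, so this midpoint is not in $M$. Hence $\overline C$ is not convex, and neither is $C$. $\square$

In the next statement, the interior of $P^*$ may be taken in any vector topology on $Y^*$.

**Theorem 4.4** ([4, Theorem 4.2]) *Suppose that $\operatorname{int}P\neq\emptyset$ and $\operatorname{int}P^*\ne\emptyset$. The following are equivalent:*

*(a) $\overline{\operatorname{cone}}(A+P)$ is convex for every $A$ satisfying (2);*

*(b) $\operatorname{cone}(A)+P$ is convex for every $A$ satisfying (2);*

*(c) $\operatorname{cone}(A+\operatorname{int}P)$ is convex for every $A$ satisfying (2);*

*(d) $\dim Y\le2$.*

**Proof.** Since (2) implies (1), Theorem 4.2 shows that (d) implies (a), (b) and (c). If $\dim Y\ge3$, then $\dim Y^*\ge3$ by the Hahn–Banach theorem. Having nonempty interior, $P^*$ spans $Y^*$, so it contains three linearly independent functionals. By Proposition 4.3, each of (a), (b) and (c) fails. $\square$

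## 5 Some consequences

### 5.1 Removing the hypothesis on the polar cone

Remark 4.3 of [4] uses a half-space to show that the hypothesis $\operatorname{int}P^*\neq\emptyset$ cannot simply be dropped from Theorem 4.4. The arguments above determine all the exceptions. Let $L=P\cap(-P)$. By the bipolar theorem, $L$ is the common kernel of the functionals in $P^*$. Consequently $\dim\operatorname{span}P^*\le2$ if and only if $\dim(Y/L)\le2$.

**Theorem 5.1** *Suppose that $\operatorname{int}P\ne\emptyset$. Each of the assertions (a), (b), (c) of Theorem 4.4 is equivalent to $\dim\operatorname{span}P^*\le2$. In particular, the conclusion of Theorem 4.4 holds whenever $P\cap(-P)=\{0\}$.*

**Proof.** Necessity is Proposition 4.3. For sufficiency, let $A$ satisfy (2), put $C=\operatorname{cone}(A)+P$, and fix $u\in Q$. Then (4) holds by Proposition 3.2(b).

Let $\pi:Y\to Y/L$ be the quotient map. Both $C$ and $\operatorname{co}(C)$ are invariant under translation by $L$, so (4) also holds for $\pi(C)$ and $\pi(u)$. By Lemma 4.1, $\pi(C)$ is convex. Hence $C=\pi^{-1}(\pi(C))$ is convex, which is (b).

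By Lemma 2.1(a), $\overline{\operatorname{cone}}(A+P)=\overline{D(A)}=\overline C$, which gives (a). By Lemma 2.1(b), $D(A)=\overline C+Q$ is convex. As it is stable under positive scalars, $\operatorname{cone}(A+Q)=D(A)\cup\{0\}$ is convex too, which is (c). $\square$

The fourth cone, $\operatorname{cone}(A+P)$, cannot be included in Theorem 5.1.

**Example 5.2** In $\mathbb R^3$ take $P=\mathbb R_+^2\times\mathbb R$ and $A=\{(1,-1,0),(-1,1,0)\}$. Then $\dim\operatorname{span}P^*=2$, and (2) holds because $x_1+x_2$ vanishes on $A$. The cone $\operatorname{cone}(A+P)$ contains $(1,-1,1)$ and $(-1,1,0)$. It does not contain their sum $(0,0,1)$, since every point of $A+P$ has $x_1\ge1$ or $x_2\ge1$.

### 5.2 Scalarization of weakly efficient solutions

Let $F:K\to Y$ be a mapping on an arbitrary set $K$. A point $\bar x\in K$ is *weakly efficient* if $A=F(K)-F(\bar x)$ satisfies (1). For $Y=\mathbb R^2$ and $K$ convex, the following is Theorem 5.3 of [4].

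**Corollary 5.3** *Suppose that $\operatorname{int}P\neq\emptyset$ and $\dim\operatorname{span}P^*\le2$. For $\bar x\in K$, the following are equivalent:*

*(a) $\bar x$ minimizes $f\circ F$ on $K$ for some $f\in P^*\setminus\{0\}$;*

*(b) $\bar x$ is weakly efficient and $\operatorname{cone}(F(K)-F(\bar x)+\operatorname{int}P)$ is convex.*

**Proof.** Put $A=F(K)-F(\bar x)$. By separation of $\operatorname{co}(A)$ from the open convex set $-Q$, assertion (a) is equivalent to (2). By Theorem 5.1 and Proposition 3.2(a), so is assertion (b). $\square$
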